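# CONVEX PROJECTIONS WITH LOW-DIMENSIONAL CORES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection onto a group-norm or nuclear-norm ball is computed by finding a subspace through the given point and projecting onto a 1-norm ball inside it. We ask which convex sets admit a reduction of this kind when the smaller set is arbitrary and may change from point to point. We show that it never needs to change: every nonempty closed convex set in $\mathbb{R}^n$ has a smallest reduction, its *core*, which is unique up to an orthogonal map. When the core has finitely many orthogonal symmetries, the subspaces are the normal spaces of a manifold of generalized constant width. A converse construction gives, for every $n\ge3$, a smooth norm with finitely many orthogonal symmetries and a planar core. Polytopes are far more rigid. A compact convex set that spans $\mathbb{R}^n$ reduces pointwise to polytopes exactly when it is generated by an isoparametric submanifold and a polytope invariant under its Weyl group.

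**Key words.** projection, gauge function, nuclear norm, trace inequality, constant width, isoparametric submanifold

**AMS subject classifications.** 52A20, 53C40, 65K05, 90C25

## 1. Introduction

Many algorithms for sparse recovery access the regularizer mainly through projections. The root-finding method of van den Berg and Friedlander [2], for example, applies to a general gauge $\kappa$, given routines for the polar $\kappa^\circ$ and for the problem

$$\underset{x}{\text{minimize}}\quad \|\bar x-x\|_2\quad\text{subject to}\quad \kappa(x)\le\tau. \tag{1.1}$$

Their three nonpolyhedral applications all solve (1.1) in the same way. One writes $\bar x=Ut$, where $U$ has orthonormal columns, projects $t$ onto a possibly weighted 1-norm ball, and multiplies by $U$. The columns of $U$ are the normalized groups of $\bar x$ for the sum of norms [2, Theorem 6.3], and the singular dyads for the nuclear norm [2, Theorem 8.1]. Sparse and low-rank decomposition uses singular dyads together with coordinate vectors [2, §9.2].

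Each of these gauges has a large symmetry group, and in each case one small ball serves for every $\bar x$. This paper asks whether those two features are forced by the reduction itself.

**1.1. Reductions.** Throughout, $K\subset\mathbb{R}^n$ is nonempty, closed, and convex, $\mathcal P_K$ is the projection onto $K$, and $\|\cdot\|$ is the 2-norm. An *isometry* is a matrix with orthonormal columns. A *symmetry* of a set is an orthogonal linear map that preserves it.

A subspace $\Sigma$ is a *section* of $K$ if $\mathcal P_K(\Sigma)\subset\Sigma$. Given a closed convex set $Q\subset\mathbb{R}^k$, an $n$-by-$k$ isometry $U$ is a *$Q$-frame* if

$$\mathcal P_K(Ut)=U\mathcal P_Q(t)\quad\text{for all } t\in\mathbb{R}^k. \tag{1.2}$$

We say that $K$ *reduces to* $Q$ if the ranges of the $Q$-frames cover $\mathbb{R}^n$.

**1.2. Approach.** Every point lies in a smallest section. We follow this section as the point moves, and obtain four results.

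1. If every point lies in some section of dimension at most $k$, then $K$ reduces to one fixed set in a space of dimension at most $k$. The smallest such set, the core, is essentially unique (Theorem 2.5).
2. If the core has finitely many symmetries, its frames are the normal frames of a transnormal manifold. Conversely, the normal spaces of every smooth compact transnormal submanifold of a sphere with a parallel normal frame occur in this way (Theorem 3.2). Consequently, reducibility does not require continuous symmetry, even for smooth norms (Corollary 3.3).
3. If the core is a spanning polytope, or if $K$ is compact with a real-analytic support function, the frames satisfy a von Neumann trace inequality (Theorem 4.2).
4. A compact spanning set with a polytopal section through every point is generated by an isoparametric submanifold (Theorem 5.3). Such a set is a polytope or has continuous symmetry (Corollary 5.4).

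These results concern the existence of frames, not the cost of computing them.

**1.3. Related work.** Sufficient conditions for (1.2) are provided by the normal decomposition systems of Lewis [11], the Fan–Theobald–von Neumann systems of Gowda [9], and the spectral decomposition systems of Bùi et al. [3]. Each takes a trace inequality as an axiom. Mendes [14] starts from an equidistant decomposition of $\mathbb{R}^n$ with a "fat section," a notion that extends the generalized sections of [8], and transfers convex sets to and from that section. Xu [20] studies norms built from a given isoparametric foliation. Our results run in the opposite direction: we are given one convex set and recover the structure from it. To our knowledge, neither the existence of the core nor these converses have appeared before.

Eghbali and Fazel [6] derive orthogonal representations for decomposable norms, and Derksen [5] defines generalized singular values through Pareto curves. Permenter and Parrilo [15] reduce a fixed semidefinite program using subspaces whose orthogonal projectors preserve the cone; by Lemma 2.1, these are sections.

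Several tools are borrowed. The transport equation in section 2 is Kato's [10, §II.4.2], and transnormal manifolds are due to Robertson [16]. Lemma 5.1 is a version of a result of Lytchak [12] on sets of positive reach. The smoothness step in Theorem 5.2 is a special case of a phenomenon established by Lytchak and Wilking [13, §15], and our direct proof likewise reads curvatures from focal distances. The only deep results that we use without proof are stated in section 5.2.

**1.4. Outline.** Section 2 constructs the core, and section 3 relates it to constant width. Section 4 proves the trace inequality and shows that it needs hypotheses. Section 5 classifies the reductions to polytopes.

## 2. The core

**2.1. Sections.** We begin with two ways to recognize a section.

LEMMA 2.1. *Let $\Pi$ be the orthogonal projector onto a subspace $\Sigma$.*

(a) *$\Sigma$ is a section if and only if $\Pi K\subset K$.*

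(b) *Suppose that $K$ is compact, that its support function $h$ is differentiable away from the origin, and that $\Sigma\ne\{0\}$. Then $\Sigma$ is a section if and only if $\nabla h(y)\in\Sigma$ for all nonzero $y\in\Sigma$.*

*Proof.* (Part a) Suppose that $\Pi K\subset K$. For $x\in\Sigma$ and $p=\mathcal P_K(x)$ we have $\|x-\Pi p\|\le\|x-p\|$, so $p=\Pi p$. Conversely, let $\Sigma$ be a section, let $y\in K$, and put $p=\mathcal P_K(\Pi y)\in\Sigma$. Then

$$\|\Pi y-p\|^2=(\Pi y-p)^T(y-p)\le0,$$

and hence $\Pi y=p\in K$.

(Part b) The point $\nabla h(y)$ is the unique maximizer of $y^Tx$ over $K$. If $\Pi K\subset K$ and $y\in\Sigma$, then $\Pi\nabla h(y)$ is also a maximizer, so $\nabla h(y)\in\Sigma$. Conversely, the gradient condition implies that $K\cap\Sigma$ and $\Pi K$ have the same support function on $\Sigma$. They therefore coincide. ∎

An isometry $U$ is a $Q$-frame exactly when its range is a section and $Q=\{t\mid Ut\in K\}$. By part (a), we then have $Q=U^TK$, and (1.2) also holds for $\tau K$ and $\tau Q$ with $\tau>0$. If $K$ is the unit ball of a gauge, a single frame through a point thus reduces the evaluation of the gauge, of its polar, and of (1.1) for every $\tau$.

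Intersections of sections are sections, so every $x$ lies in a smallest section $\Sigma(x)$. Denote its projector by $\Pi(x)$. Define the *rank* of $K$ and the set of *regular* points by

$$r:=\max_x\,\dim\Sigma(x),\qquad \Omega:=\{x\mid\dim\Sigma(x)=r\}.$$

For an ellipsoid $\{x\mid x^THx\le1\}$, for example, $\Sigma(x)$ is the Krylov subspace generated by $H$ and $x$, and $r$ is the number of distinct eigenvalues of $H$.

LEMMA 2.2. *The set $\Omega$ is open, and $\Pi(\cdot)$ is locally Lipschitz on $\Omega$.*

*Proof.* Let $\mathcal W$ be the smallest vector space of maps $\mathbb{R}^n\to\mathbb{R}^n$ that contains the identity and is closed under $f\mapsto\mathcal P_K\circ f$. All of its members are Lipschitz. The subspace $\{f(x)\mid f\in\mathcal W\}$ is a section through $x$ and is contained in every other, so it equals $\Sigma(x)$.

Given $x_0\in\Omega$, choose $f_i\in\mathcal W$ such that $F(x)=[f_1(x),\dots,f_r(x)]$ has rank $r$ at $x_0$. It has rank $r$ nearby, and maximality of $r$ implies that its range is $\Sigma(x)$. Hence $\Pi=F(F^TF)^{-1}F^T$ near $x_0$. ∎

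**2.2. Transport of frames.** The next lemma shows that a moving section carries its slice of $K$ rigidly. Dots denote derivatives in $\epsilon$, which exist almost everywhere.

LEMMA 2.3.

(a) *Let $U(\epsilon)$ be a Lipschitz path of isometries whose ranges are sections, with $U^T\dot U=0$. If $U(0)$ is a $Q$-frame, then so is every $U(\epsilon)$.*

(b) *Let $x(\epsilon)=x_0+\epsilon v$, $0\le\epsilon\le1$, be a segment in $\Omega$ on which $\Pi$ is $\ell$-Lipschitz. Every $Q$-frame with range $\Sigma(x_0)$ extends to a path of $Q$-frames $U(\epsilon)$ with ranges $\Sigma(x(\epsilon))$ such that*

$$\|\dot U\|\le\ell\|v\|,\qquad U^T\dot U=0,\qquad \frac{d}{d\epsilon}\big(U^Tx\big)=U^Tv. \tag{2.1}$$

*Proof.* (Part a) The function $\frac12\operatorname{dist}^2(z,K)$ has the continuous gradient $z-\mathcal P_K(z)$. At $z=U(\epsilon)t$ this gradient lies in the range of $U(\epsilon)$, and is therefore orthogonal to $\dot Ut$. Thus $\operatorname{dist}(U(\epsilon)t,K)$ is constant for each $t$, and so is the set $\{t\mid U(\epsilon)t\in K\}$.

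(Part b) Write $\Pi=\Pi(x(\epsilon))$, and solve the linear equation $\dot U=ZU$ with $Z=\dot\Pi\Pi-\Pi\dot\Pi$. Because $Z$ is bounded and skew-symmetric, $U$ is a Lipschitz path of isometries. Differentiating $\Pi^2=\Pi$ gives $\Pi\dot\Pi\Pi=0$ and $\dot\Pi=Z\Pi-\Pi Z$. The matrix $UU^T$ solves this last equation with the same initial value, so $UU^T=\Pi$.

It follows that $\dot U=\dot\Pi U$ and $U^T\dot U=0$. Since $x$ lies in the range of $U$, we also have $\dot U^Tx=0$. This proves (2.1), and part (a) applies. ∎

We call the path in part (b) the *transport* of the initial frame.

**2.3. Existence and uniqueness.** Fix a regular point $x_0$ and an isometry $U_0$ with range $\Sigma(x_0)$. From now on,

$$Q:=\{t\in\mathbb{R}^r\mid U_0t\in K\}$$

is the *core* of $K$, $G$ is its symmetry group, and $\mathcal F$ is the compact set of $Q$-frames. We write $L_t:=\{Ut\mid U\in\mathcal F\}$, and call $t\in\mathbb{R}^r$ *cyclic* if it lies in no proper section of $Q$. Three facts are used repeatedly.

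- (F1) For $U\in\mathcal F$, we have $\Sigma(Ut)=\operatorname{Range}(U)$ if and only if $t$ is cyclic. Indeed, (1.2) matches the sections of $Q$ with the sections of $K$ inside $\operatorname{Range}(U)$. In particular, $U_0^Tx_0$ is cyclic.
- (F2) The frames with the same range as $U$ are the matrices $Ug$ with $g\in G$.
- (F3) If $s$ is cyclic, then $U\mapsto Us$ is injective on $\mathcal F$. To see this, suppose that $Us=U's$. Then $U'=Ug$ with $gs=s$. Since $g$ commutes with $\mathcal P_Q$, its fixed subspace is a section through $s$, so $g=I$.

LEMMA 2.4. *Let $s$ be cyclic and $y\in\mathbb{R}^n$. If $U$ maximizes $y^TUs$ over $\mathcal F$, then $y\in\operatorname{Range}(U)$.*

*Proof.* The point $x=Us$ is regular. Take a sufficiently short vector $v\perp\operatorname{Range}(U)$, and transport $U$ along $x+\epsilon v$. By (2.1), the vector $t(\epsilon)=U(\epsilon)^T(x+\epsilon v)$ has derivative $(U(\epsilon)-U)^Tv=O(\epsilon)$. Hence $t(\epsilon)=s+O(\epsilon^2)$, and

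$$U(\epsilon)s=U(\epsilon)t(\epsilon)+O(\epsilon^2)=x+\epsilon v+O(\epsilon^2).$$

Maximality gives $y^Tv\le0$, and the same holds for $-v$. ∎

THEOREM 2.5. *Let $K\subset\mathbb{R}^n$ be any nonempty closed convex set.*

(a) *$K$ reduces to its core $Q\subset\mathbb{R}^r$.*

(b) *If $K$ reduces to $Q'\subset\mathbb{R}^k$, then $Q'$ reduces to $Q$. In particular $k\ge r$, and if $k=r$, then $Q'$ is an orthogonal image of $Q$.*

*Proof.* (Part a) The maximizer in Lemma 2.4 exists for every $y$ because $\mathcal F$ is compact.

(Part b) Choose a $Q'$-frame $V$ whose range contains $x_0$, and hence $\Sigma(x_0)$. This frame matches the sections of $Q'$ with those of $K$ inside its range. Therefore $Q'$ has rank $r$, the point $V^Tx_0$ is regular for $Q'$, and $V^TU_0$ is an isometry onto its smallest section. The resulting core of $Q'$ is $Q$, and part (a) applies to $Q'$. ∎

## 3. Cores with finite symmetry

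We next describe how the frames fit together when $G$ is finite. This condition is automatic for $r\le3$. Otherwise $G$ would contain a circle of rotations, and every $t$ would lie on the mirror of a reflection that preserves each orbit of this circle. That reflection belongs to $G$, so its mirror is a proper section, and no point would be cyclic.

**3.1. Local coordinates.** Finiteness of $G$ makes transport locally independent of the path.

LEMMA 3.1. *Suppose that $G$ is finite, $s$ is cyclic, and $V\in\mathcal F$. There is an open ball $B\subset\Omega$ about $Vs$ and a Lipschitz map $U:B\to\mathcal F$ such that $U(Vs)=V$, $\operatorname{Range}(U(x))=\Sigma(x)$, and*

$$U(x)^TU(x')=I+O(\|x-x'\|^2). \tag{3.1}$$

*The map $\theta(x):=U(x)^Tx$ has Jacobian $U(x)^T$, and $L_s\cap B=\{x\in B\mid\theta(x)=s\}$.*

*Proof.* Let $\Pi$ be $\ell$-Lipschitz on a ball $B\subset\Omega$ of radius $\delta$ about $Vs$. Define $U(x)$ by transporting $V$ from the center to $x$. Transporting $U(x)$ onward to $x'\in B$ produces a frame $U(x')g$ with $g\in G$, and (2.1) gives $\|g-I\|\le4\ell\delta$. For small $\delta$ this forces $g=I$.

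Thus $U$ satisfies (2.1) along every segment in $B$, which gives Lipschitz continuity and the Jacobian. Integrating $U(x)^T\dot U=(U(x)-U)^T\dot U$ from $x$ to $x'$ gives (3.1). Finally, by (F1) and (F2), a point $x\in B$ belongs to $L_s$ exactly when $\theta(x)\in Gs$. After shrinking $B$, this means that $\theta(x)=s$. ∎

**3.2. Transnormal manifolds.** Let $M\subset\mathbb{R}^n$ be a compact $C^1$ submanifold of codimension $r$, not necessarily connected, with normal subspaces $N_x$. We call $M$ *framed transnormal* if there are a vector $s$ and a locally Lipschitz field of isometries $U(x)$ on $M$ such that

1. $\operatorname{Range}(U(x))=N_x$ and $U(x)s=x$;
2. $U^T\dot U=0$ almost everywhere along each $C^1$ curve in $M$;
3. $N_{x'}=N_x$ whenever $x'\in M\cap N_x$.

The first two conditions say that $M$ lies in a sphere and has a parallel normal frame. The third is Robertson's generalization of constant width [16]: a normal space is normal wherever it meets the manifold.

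THEOREM 3.2.

(a) *If $G$ is finite and $s$ is cyclic, then $L_s$ is a framed transnormal manifold of class $C^{1,1}$ and codimension $r$. Its normal frames $U(x)$ are exactly the members of $\mathcal F$.*

(b) *Let $M$ be a framed transnormal manifold of codimension $r$ in $\mathbb{R}^n$, $n\ge2$, with $\|s\|=1$ and with $M$ and $U$ of class $C^\infty$. There is a convex body $K$ of rank $r$, with $C^\infty$ boundary and the origin in its interior, such that $G$ is finite and $\Sigma(x)=N_x$ for all $x\in M$. If $M=-M$ and $U(-x)=-U(x)$, then $K$ can be taken to be the unit ball of a norm.*

*Proof.* (Part a) By (F3), each $x\in L_s$ has exactly one frame $U(x)$ with $U(x)s=x$. Locally this is the field of Lemma 3.1, which gives the manifold structure and conditions 1 and 2. If $x'\in L_s\cap\Sigma(x)$, then $\Sigma(x')\subset\Sigma(x)$. Both spaces have dimension $r$, which proves condition 3.

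(Part b) For small $\delta$, the map $(x,t)\mapsto U(x)t$, with $\|t-s\|<\delta$, is a diffeomorphism onto a tube about $M$. We claim that, after decreasing $\delta$,

$$U(x')t\in N_x\ \text{ and }\ \|t-s\|<\delta\quad\Longrightarrow\quad N_{x'}=N_x. \tag{3.2}$$

Otherwise there are sequences $x_k\to x$, $x_k'\to x'$, and $t_k\to s$ with $z_k:=U(x_k')t_k\in N_{x_k}\ne N_{x'_k}$. In the limit $x'\in N_x$, so $N_x=N_{x'}$ meets $M$ transversally at $x'$. For large $k$, the space $N_{x_k}$ therefore meets $M$ at a point $x_k''\to x'$, and $N_{x_k''}=N_{x_k}$. Thus $z_k=U(x_k'')t_k''$ with $t_k''\to s$. Uniqueness of tube coordinates gives $x_k''=x_k'$, a contradiction.

Choose linearly independent unit vectors $t_1=s,t_2,\dots,t_r$ within distance $\delta/2$ of $s$, and put $t_{r+1}=t_1$. Let $\beta$ be positively homogeneous of degree one and smooth away from the origin. Require that $\beta(t)=t_{j+1}^Tt$ near each $t_j$, and that $\beta$ vanish at unit vectors farther than $3\delta/4$ from $s$.

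Define $f(U(x)t)=\beta(t)$ at unit vectors in the tube, put $f=0$ at all other unit vectors, and extend $f$ by positive homogeneity. Then $f$ is smooth away from the origin. Condition 2 implies that the tube coordinate $t$ has Jacobian $U(x)^T$, so at unit vectors in the tube,

$$\nabla f(U(x)t)=U(x)\nabla\beta(t).$$

Together with (3.2), this shows that $\nabla f$ maps every $N_x\setminus\{0\}$ into $N_x$.

For small $\eta>0$, the function $h(y)=\|y\|+\eta f(y)$ is positive away from the origin, and its Hessian is positive definite on $y^\perp$. It is therefore the support function of a smooth convex body $K$. By Lemma 2.1(b), every $N_x$ is a section. Each $y\in\mathbb{R}^n$ lies in the normal space at a nearest point of $M$, so the rank is at most $r$. On the other hand,

$$\nabla h(U(x)t_j)=U(x)(t_j+\eta t_{j+1}),$$

so $\Sigma(x)$ contains every $U(x)t_j$ and equals $N_x$.

The core defined by $U(x)$ has support function $\|t\|+\eta t_{j+1}^Tt$ near $t_j$. A symmetry sufficiently close to $I$ must therefore fix every $t_{j+1}$, and so equals $I$. Thus the compact group $G$ is discrete, and hence finite. Under the last hypothesis, $h$ is even. ∎

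**3.3. Application – a reducible norm without continuous symmetry.** Hypersurfaces of constant width can be deformed freely. Theorem 3.2 passes this freedom on to norms.

COROLLARY 3.3. *For every $n\ge3$ there is a norm on $\mathbb{R}^n$, of class $C^\infty$ away from the origin, whose unit ball has finitely many symmetries and reduces to a single planar set.*

*Proof.* Choose pairwise nonparallel unit vectors $u_1,\dots,u_n$ and affinely independent vectors $a_1,\dots,a_n$ in $\mathbb{R}^{n-1}$. Let $p$ be an odd function on $\mathbb{R}^{n-1}$, homogeneous of degree one and smooth away from the origin, with $p(u)=a_j^Tu$ near $u_j$. For unit vectors $u$ and small $\gamma>0$, let $c(u)$ and $w(u)$ be the normalizations of

$$(\gamma\nabla p(u),\,1)\qquad\text{and}\qquad(u,\,-\gamma p(u)).$$

Euler's identities $u^T\nabla p=p$ and $(\nabla^2p)u=0$ show that $V(u)=[c(u),w(u)]$ is an isometry with $V^TdV=0$. Since $c$ is even and $w$ is odd, $V(u)$ and $V(-u)$ have the same range.

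Put $s=(1,1)/\sqrt2$ and $x(u)=V(u)s$. When $\gamma=0$, the map $x$ embeds the unit sphere of $\mathbb{R}^{n-1}$ as a parallel of latitude. Moreover, the map

$$u'\mapsto\big(I-V(u)V(u)^T\big)x(u')$$

then vanishes only at $\pm u$, where its differential is injective. These two zeros are present for every $\gamma$. By compactness, for small $\gamma$ there are no others, and $x$ remains an embedding whose image $M_0$ is disjoint from $-M_0$.

Hence $M=M_0\cup(-M_0)$, with $U(\pm x(u))=\pm V(u)$, is framed transnormal of codimension two. Theorem 3.2(b) supplies a smooth norm ball $K$ of rank two.

It remains to bound the symmetries. By Lemma 2.3(a), the matrices $V(u)$ are frames for one core. Thus $M_0\subset L_s$, and $M_0$ is open in $L_s$ because their dimensions agree. Let $R$ be a symmetry of $K$ close to $I$. Then $RV(u_j)$ is a frame, so $Rx(u_j)=x(u')$ for some $u'$ near $u_j$. By (F3), $RV(u_j)=V(u')$, and hence

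$$Rc(u_j)=c(u')=c(u_j).$$

The vectors $c(u_j)$ are multiples of $(\gamma a_j,1)$ and form a basis, so $R=I$. The symmetry group is therefore discrete and finite. ∎

## 4. The trace inequality

In a representation $x=Ut$, the vector $t$ plays the role of the singular values. We now give conditions under which it behaves like them.

**4.1. Density of cyclic points.** The following lemma covers the two cases of interest.

LEMMA 4.1. *Cyclic points are dense in $\mathbb{R}^r$ if either*

(a) *$Q$ is a polytope that spans $\mathbb{R}^r$, in which case $G$ is also finite; or*

(b) *$K$ is compact and its support function is real-analytic away from the origin.*

*Proof.* (Part a) The group $G$ permutes the vertices, which span $\mathbb{R}^r$, and so it is finite. Let $\Sigma$ be a section of $Q$ with projector $\Pi$. The polytope $\Pi Q=Q\cap\Sigma$ spans $\Sigma$. Take a vertex $v$ of this polytope, exposed by $y\in\Sigma$, and let $F$ be the face of $Q$ exposed by $y$. Then $v\in F\subset v+\Sigma^\perp$, so $v$ is the point of least norm in $F$. There are finitely many such points, and hence finitely many sections.

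(Part b) The support function $h$ of $Q$ is also analytic away from the origin. Let $t(\epsilon)$, $0\le\epsilon\le1$, be any segment starting at a nonzero cyclic point. Let $\mathcal A$ be the space of analytic maps $v:[0,1]\to\mathbb{R}^r$ such that, for all but finitely many $\epsilon$, the vector $v(\epsilon)$ lies in the smallest section of $Q$ through $t(\epsilon)$. The subspace $E=\{v(0)\mid v\in\mathcal A\}$ contains $t(0)$.

If $v\in\mathcal A$ and $v(0)\ne0$, factor $v=q\tilde v$, where $q$ is a scalar polynomial with $q(0)=1$ and $\tilde v$ is analytic without zeros. Lemma 2.1(b) gives $\nabla h\circ\tilde v\in\mathcal A$, and so $\nabla h(v(0))\in E$. Thus $E$ is a section, and $E=\mathbb{R}^r$.

Some $r$ members of $\mathcal A$ therefore have a determinant that is not identically zero. It follows that $t(\epsilon)$ is cyclic for all but finitely many $\epsilon$. ∎

THEOREM 4.2. *If cyclic points are dense, then for all $U,V\in\mathcal F$ and $s,t\in\mathbb{R}^r$,*

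$$(Us)^T(Vt)\le\max_{g\in G}\ (gs)^Tt. \tag{4.1}$$

*Proof.* By continuity we may take $s$ and $t$ to be cyclic. We may also assume that $U$ maximizes the left-hand side. Lemma 2.4 and (F1) then give $\operatorname{Range}(V)=\Sigma(Vt)\subset\operatorname{Range}(U)$. Hence $U=Vg$ for some $g\in G$, and the left-hand side equals $(gs)^Tt$. ∎

Expanding squares turns (4.1) into

$$\operatorname{dist}(Us,L_t)=\operatorname{dist}(s,Gt). \tag{4.2}$$

In particular, the coefficient vector of every point is unique up to $G$. For the nuclear norm, (4.1) is von Neumann's inequality.

**4.2. Rationale for the restrictions.** The trace inequality can fail even for a sign-constrained gauge of the kind considered in [2, §7.2]. Let $n\ge3$ and

$$K=\{x\ge0\mid\|x\|\le1\},$$

whose projection is given in [1]. By Lemma 2.1(a), any two nonnegative unit vectors with disjoint supports form a frame for the quarter disc. Splitting $x$ into its positive and negative parts shows that the quarter disc is the core.

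However, $e_1+e_2$ has coefficients $(1,1)$ in the frame $[e_1,e_2]$, and coefficients $(\sqrt2,0)$ in the frame $[(e_1+e_2)/\sqrt2,e_3]$. Thus (4.1) fails. The same computation applies to the nonnegative orthant, whose core is a quadrant. Hence "polytope" cannot be replaced by "polyhedron" in Lemma 4.1.

## 5. Rigid reductions

**5.1. Smoothness and curvature.** In this subsection we assume that $G$ is finite and that (4.1) holds. For any $t\in\mathbb{R}^r$, cyclic or not, and any $y\in L_t$, let $N_t(y)$ be the union of the ranges of all frames $U$ with $Ut=y$.

LEMMA 5.1. *Each $N_t(y)$ is a subspace. For fixed $t$ there is a constant $\rho>0$ such that, for all $y,y'\in L_t$,*

$$|\nu^T(y'-y)|\le\frac{\|\nu\|\,\|y'-y\|^2}{2\rho}\qquad\text{if }\nu\in N_t(y), \tag{5.1}$$

$$|\nu^Tv|\le\frac{7\,\|\nu\|\,\|v\|\,\|y'-y\|}{\rho}\qquad\text{if }\nu\in N_t(y'),\ v\perp N_t(y). \tag{5.2}$$

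*In particular, $\dim N_t(y)$ is locally constant on $L_t$.*

*Proof.* Choose $\rho$ so that distinct points of $Gt$ are at least $2\rho$ apart. If $\nu\in N_t(y)$ has norm $\rho$, then (4.2) gives $\|y\pm\nu-y'\|\ge\rho$. Squaring and rescaling yields (5.1).

By (4.2), every $z$ with $\operatorname{dist}(z,L_t)<\rho$ can be written as $y+\nu$, with $\nu\in N_t(y)$ and $\|\nu\|<\rho$. By (5.1), this $y$ is the unique nearest point of $L_t$ to $z$. Now let $\nu_1,\nu_2\in N_t(y)$. Inequality (5.1) shows that $y$ is nearest to $y+\epsilon(\nu_1+\nu_2)$ for small $\epsilon$. Thus $\nu_1+\nu_2\in N_t(y)$, and $N_t(y)$ is a subspace.

For (5.2), take $\nu$ and $v$ to be unit vectors. For $0<\epsilon<\rho$, let $y_\epsilon\in L_t$ be nearest to $y+\epsilon v$, and write

$$y+\epsilon v-y_\epsilon=D(\epsilon)\,\nu_\epsilon,$$

where $D(\epsilon)\le\epsilon$ is the distance. Here $\nu_\epsilon\in N_t(y_\epsilon)$ is a unit vector, or zero if $D(\epsilon)=0$. Since $\|y_\epsilon-y\|\le2\epsilon$, inequality (5.1) gives

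$$|D(\epsilon)-\epsilon\,\nu_\epsilon^Tv|\le2\epsilon^2/\rho.$$

Compactness of $\mathcal F$ places all cluster points of $\nu_\epsilon$, as $\epsilon\to0$, in $N_t(y)$. Hence $D(\epsilon)/\epsilon\to0$. The Lipschitz function $D$ has derivative $\nu_\epsilon^Tv$ almost everywhere, so $(D/\epsilon)'\le2/\rho$. Integration gives $D(\epsilon)\le2\epsilon^2/\rho$.

Finally, set $\epsilon=\|y'-y\|$. We may assume that $0<\epsilon<\rho$, since (5.2) is otherwise trivial. Applying (5.1) at $y'$ to the identity

$$\epsilon v=(y_\epsilon-y')-(y-y')+D(\epsilon)\nu_\epsilon$$

gives $\epsilon|\nu^Tv|\le(9\epsilon^2+\epsilon^2)/(2\rho)+2\epsilon^2/\rho=7\epsilon^2/\rho$. ∎

A smooth submanifold is *isoparametric* if its normal bundle is flat and its principal curvatures along every parallel normal field are constant. We allow a single point.

THEOREM 5.2. *If $G$ is finite, (4.1) holds, and $s$ is cyclic, then every component $M$ of $L_s$ is a compact $C^\infty$ isoparametric submanifold, and*

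$$K=\bigcup_{x\in M}U(x)Q. \tag{5.3}$$

*Proof.* The normal spaces of the compact manifold $M$ cover $\mathbb{R}^n$, and each meets $K$ in $U(x)Q$. This proves (5.3). The remaining claims are local, and are trivial if $r=n$.

Take $B$, $U$, and $\theta$ from Lemma 3.1. At almost every $z\in B$ the map $U$ is differentiable. At such a point, let $H_t(z)$ be the Jacobian of $U(\cdot)t$. It is the Hessian of $t^T\theta$, and so is symmetric and linear in $t$. We claim that

$$\ker H_t(z)=N_t(y),\qquad\text{where } y=U(z)t. \tag{5.4}$$

For any $v$, put $y'=U(z+\epsilon v)t=y+\epsilon H_t(z)v+o(\epsilon)$. Inequality (5.1) shows that the range of $H_t(z)$ is orthogonal to $N_t(y)$, so the kernel contains $N_t(y)$. Conversely, suppose that $H_t(z)v=0$ and $v\perp N_t(y)$. Since $z\in N_t(y)$ and $z+\epsilon v\in N_t(y')$, inequality (5.2) gives

$$\epsilon\|v\|^2=(z+\epsilon v)^Tv=O(\|y'-y\|)=o(\epsilon).$$

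Thus $v=0$, which proves (5.4).

It follows that $H_t(z)$ vanishes on $\Sigma(z)$. Let $S_t(z)$ be its restriction to $\Sigma(z)^\perp$. By Lemma 5.1 and connectedness of $B$, the nullity $m(t)$ of $S_t(z)$ does not depend on $z$. By (F3), $m(t)=0$ for cyclic $t$. Differentiating $U(z)\theta(z)=z$ gives $S_{\theta(z)}(z)=I$. Consequently,

$$\mu\text{ has multiplicity }m(t-\mu\theta(z))\text{ as an eigenvalue of }S_t(z). \tag{5.5}$$

Fix one point of differentiability $z_1$, and put $\bar S_t=S_t(z_1)$. The open connected set $\theta(B)$ consists of cyclic points. For $\xi$ in this set, $\bar S_\xi$ is therefore nonsingular, and it is positive definite because $\bar S_{\theta(z_1)}=I$. Thus $\bar S_\xi^{-1}\bar S_t$ is diagonalizable over the reals, with multiplicities $m(t-\mu\xi)$. Comparison with (5.5) yields

$$\Delta(t^T\theta)=\operatorname{tr}\big(\bar S_\theta^{-1}\bar S_t\big)\quad\text{almost everywhere in }B.$$

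The right-hand side is a smooth function of $\theta$, and $\theta\in C^{1,1}$. Repeated use of interior Schauder regularity gives $\theta\in C^\infty$.

On $\{\theta=s\}$ the parallel normal fields are $U(\cdot)t$, and their shape operators are $-S_t$. By (5.5), the principal curvatures are constant. ∎

**5.2. Classification.** We use two known results. Let $M$ be a compact connected isoparametric submanifold of $\mathbb{R}^n$, of codimension $r$, that lies in a sphere about the origin. It has a global parallel normal frame $U(x)$ and parallel manifolds $M_t=\{U(x)t\mid x\in M\}$. In the coordinates $t$, the reflections in its focal hyperplanes generate a finite *Weyl group* $W\subset O(r)$ [17].

- (I1) For every $x\in M$ and every $t$, we have $U(x)^TM_t=\operatorname{conv}(Wt)$. This is Terng's convexity theorem [18], extended to focal $M_t$ by continuity.
- (I2) The manifold $M$ is a product of a point and irreducible isoparametric factors [17]. Each factor is a principal orbit of the isotropy representation of a symmetric space, or is of Clifford type. This is Thorbergsson's theorem [19] in codimension at least three, and the classification of isoparametric hypersurfaces of spheres in codimension two; see [4] and the references there.

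The parallel manifolds of an orbit factor are orbits. Those of a Clifford factor [7] are the joint level sets of $\|x\|^2$ and $\sum_{i=0}^k(x^TC_ix)^2$, where $k\ge1$ and the $C_i$ are symmetric matrices with $C_iC_j+C_jC_i=2\delta_{ij}I$.

THEOREM 5.3. *For a compact convex set $K$ that spans $\mathbb{R}^n$, the following are equivalent.*

(a) *Every point lies in a section that meets $K$ in a polytope. The polytope and its dimension may depend on the point.*

(b) *$K$ reduces to a single polytope.*

(c) *$K=\bigcup_{t\in Q'}M_t$, where $M$ is an isoparametric submanifold as above and $Q'$ is a polytope invariant under its Weyl group.*

*Moreover, every union of the form in (c) is convex.*

*Proof.* Clearly (b) implies (a). Assume (a). For a regular point $x_0$, the set $K\cap\Sigma(x_0)$ is a slice of a polytope. The core $Q=U_0^TK$ is therefore a polytope, and it spans $\mathbb{R}^r$. Lemma 4.1 and Theorems 4.2 and 5.2 give $K=\bigcup_{t\in Q}M_t$. For $t\in Q$, (I1) gives $Wt\subset U(x)^TK=Q$. This proves (c).

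Now let $K$ be any union as in (c). By (I1), $U(x)^TK\subset Q'$ for every $x\in M$. Since the normal spaces cover $\mathbb{R}^n$,

$$K=\{y\mid U(x)^Ty\in Q'\text{ for all }x\in M\},$$

which is convex. Also $U(x)U(x)^TK\subset K$ and $U(x)^TK=Q'$. By Lemma 2.1(a), every $U(x)$ is a $Q'$-frame, which proves (b). ∎

The implication from (c) to (b) is a direct consequence of Terng's theorem; the new content is that (a) implies (c). Combined with (I2), it shows that every such set is built from the generalized singular value decompositions of symmetric spaces and from Clifford factors.

COROLLARY 5.4. *If $G$ is finite, (4.1) holds, and $r<n$, then $K$ has infinitely many symmetries. This applies to every set in Theorem 5.3 that is not a polytope. It also applies to every compact convex set of rank $r\le\min\{3,n-1\}$ whose support function is analytic away from the origin.*

*Proof.* By (5.3), $K$ is a union of parallel manifolds of some $M$ of positive dimension. By (I2), $M$ has an orbit factor or a Clifford factor. Its parallel manifolds are preserved by the acting group in the first case, and by the rotations $\exp(\epsilon C_0C_1)$ in the second. The two special cases follow from Lemma 4.1, Theorem 4.2, and the opening remark of section 3. ∎

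The norm of Corollary 3.3 therefore violates (4.1). Thus "analytic" cannot be replaced by "$C^\infty$" in Lemma 4.1.

**5.3. Application – simultaneous sparsity and low rank.** In [2, §9] the 1-norm and the nuclear norm $\|\cdot\|_*$ act on separate matrices, and their sum reduces to a weighted 1-norm. Suppose instead that they act on the same matrix, with at least two rows and two columns:

$$\kappa(X)=\gamma\|\operatorname{vec}(X)\|_1+\|X\|_*,\qquad\gamma>0.$$

This norm is not polyhedral, since its restriction to one row is $\gamma\|\cdot\|_1+\|\cdot\|_2$. Its set of nondifferentiable points is the union of the coordinate hyperplanes and the rank-deficient matrices. That proper algebraic set contains only finitely many hyperplanes. Every symmetry permutes them, and their normals span the space, so the symmetry group is finite.

By Corollary 5.4, the unit ball of $\kappa$ fails condition (a) of Theorem 5.3. Hence no formula of the form (1.2) with a polytope can cover all $X$, even if the polytope is allowed to depend on $X$.

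## 6. Future work

Theorem 2.5 holds for every closed convex set, but our geometric description of the frames requires $G$ to be finite. We do not know whether every analytic norm of rank less than $n$ has continuous symmetry; Corollary 5.4 settles this, for an analytic polar, only when $G$ is finite. On the computational side, it would be useful to identify constant-width families whose frames can be found cheaply. Each would give a gauge for which both routines needed by the root-finding method become planar problems.
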